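\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\I}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Ss}{\mathsf{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bw}{\boldsymbol{\omega}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

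\begin{document}

\title[Exact random coding asymptotics]{Exact Random Coding Asymptotics for Generic
Classical-Quantum Channels above the Critical Rate via an Overlap Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact asymptotics of the random coding error that appears in the
Burnashev--Holevo bound, proved by Cheng and Liu. Consider a finite-dimensional
classical-quantum channel $x\mapsto\rho_x$, a distribution $P$ on a finite input alphabet,
and a rate strictly between the critical rate and the mutual information, with associated
R\'enyi order $\alpha\in(1/2,1)$. Assume that some output does not commute with
$\sum_xP(x)\rho_x^\alpha$. For pairwise independent codewords, we show that the error
under optimal decoding equals a deterministic trace integral, up to an exponentially small
relative error. This holds on average and for all but an exponentially small fraction of
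the codebooks. Under an additional non-lattice condition, the Burnashev--Holevo bound
becomes an equality when its constant prefactor is replaced by
$(K_\alpha+o(1))\,n^{-1/(2\alpha)}$, with an explicit single-letter constant $K_\alpha$.

The proof expresses the error through the determinant of a regularized overlap operator.
Noncommutativity makes this operator almost positive and its spectrum almost deterministic.
In the same regime, it follows that the quadratically weighted measurement is
asymptotically optimal.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Random coding is the basic method for proving that reliable communication is possible, and
for classical channels its performance is understood in great detail. Gallager's bound
\cite{Gal65} gives the exponential decay rate of the error probability in the blocklength
$n$. Altu\u{g} and Wagner \cite{AW14} improved the bound by a polynomial factor; see also
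\cite{SMG13}. The error itself was determined up to a factor $1+o(1)$ by Dobrushin
\cite{Dob62} for symmetric channels, and by Honda \cite{Hon15,Hon17} in general.

For a classical-quantum channel $x\mapsto\rho_x$, let $\varepsilon_n$ be the expected error
of $M$ codewords drawn from $P^{\otimes n}$ and decoded optimally. Burnashev and Holevo
\cite{BH98} conjectured the following analogue of Gallager's bound, and proved it for pure
states:
\begin{align}\label{eq:BH}
\varepsilon_n\le c_\alpha\, M^{\frac{1-\alpha}{\alpha}}
\left(\Tr\big[\sigma_\alpha^{1/\alpha}\big]\right)^n,
\qquad \sigma_\alpha\coloneqq\sum_xP(x)\rho_x^\alpha,\qquad \alpha\in[1/2,1].
\end{align}
For the best input distribution and above the critical rate, the resulting exponent is
optimal by Dalai's converse \cite{Dal13}, and it was shown to be achievable by Renes
\cite{Ren25} and by Li and Yang \cite{LY25}. Cheng and Liu \cite[Theorem~3.2]{CL25} then
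proved \eqref{eq:BH} in full, for pairwise independent codewords and with
$c_\alpha<1.102$. A sharper form of their tilting inequality gives
$c_\alpha=(\frac{1-\alpha}{\alpha})^{\frac{1-\alpha}{\alpha}}
(\frac{2\alpha-1}{\alpha})^{\frac{2\alpha-1}{\alpha}}\in[1/2,1]$, as recorded in
\cite[Lemma~1]{Cost26}. This is the best published form of \eqref{eq:BH} that we know. It
leaves the following question.

\smallskip
\noindent\fbox{\begin{minipage}{0.98\textwidth}
\textbf{Question.} Above the critical rate, what is the value of $\varepsilon_n$ up to a
factor $1+o(1)$, and which measurement attains it?
\end{minipage}}
\smallskip

There are three obstacles.
\begin{enumerate}[(i)]
\item The optimal measurement has no closed form. The general guarantees for explicit
measurements, such as those in \cite{Tys09}, lose a factor of two.
\item Sharp results are available for a fixed number of hypotheses. Cheng and Liu
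\cite{CL26} determined that error up to constants, Lee and Lami \cite{LL26} found the best
constant in the reduction to pairs, and Nuradha \emph{et al.}\ \cite[Theorem~4.11]{NBH26}
obtained the exact leading term for two hypotheses. However, a sum over pairs of codewords
corresponds to $\alpha=1/2$ in \eqref{eq:BH}, and it has the wrong exponent above the
critical rate.
\item The classical proofs condition on the channel output and apply a local limit theorem
to a competing codeword. For noncommuting states there is no output to condition on.
\end{enumerate}

We answer the question for finite input alphabets and finite-dimensional outputs, under a
generic condition. Fix $\alpha\in(1/2,1)$, and let $R_\alpha$ be the rate at which the
exponent in \eqref{eq:BH} is stationary at $\alpha$; see \eqref{eq:rate}. These rates cover
the open interval from the critical rate to the mutual information of $P$. Our condition is
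\begin{align}\label{eq:NC}
[\rho_x,\sigma_\alpha]\ne0\quad\text{for some $x$ with $P(x)>0$.}\tag{NC}
\end{align}
If $P$ is supported on two letters, \eqref{eq:NC} says exactly that the two outputs do not
commute. Assume \eqref{eq:NC}, pairwise independent codewords, and
$\frac1n\log M\to R_\alpha$. Theorem~\ref{theo:formula} shows that, for some $c>0$,
\begin{align}\label{eq:intro-formula}
\varepsilon_n=\big(1+O(\e^{-cn})\big)\,\frac{2}{\pi M}\int_0^\infty
\Tr\big[\mu_s-\log(\I+\mu_s)\big]\dd s,
\qquad
\mu_s\coloneqq M\,\E\Big[\rho_{X^n}^2\big(\rho_{X^n}^2+s^2\big)^{-1}\Big].
\end{align}
The same formula gives the error of all but an exponentially small fraction of the
codebooks. It is attained by the quadratically weighted measurement, which does not depend
on $\alpha$. The theorem also covers constrained ensembles, including constant-composition
codes.

Suppose in addition that a non-lattice condition holds and that
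$\log M=nR_\alpha+o(\sqrt n)$. Theorem~\ref{theo:constant} then evaluates the integral:
\begin{align}\label{eq:intro-constant}
\varepsilon_n=\frac{K_\alpha+o(1)}{n^{1/(2\alpha)}}\;
M^{\frac{1-\alpha}{\alpha}}\left(\Tr\big[\sigma_\alpha^{1/\alpha}\big]\right)^n,
\end{align}
where $K_\alpha\in(0,\infty)$ is given in \eqref{eq:K}. Under these hypotheses,
\eqref{eq:intro-constant} improves \eqref{eq:BH} by an unbounded factor, and neither the
power of $n$ nor the constant can be improved for this ensemble.
Table~\ref{table:comparison} compares the statements.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Statement & Prefactor & Assumptions\\
\midrule
Burnashev--Holevo \cite{BH98} & upper bound & $2$ & pure states\\
Cheng--Liu \cite{CL25} & upper bound & $<1.102$ & none\\
Sharper tilting, see \cite{Cost26} & upper bound & in $[1/2,1]$ & none\\
\midrule
Theorem~\ref{theo:formula} & equality up to $1+O(\e^{-cn})$ & see \eqref{eq:intro-formula}
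 & \eqref{eq:NC}\\
Theorem~\ref{theo:constant} & equality up to $1+o(1)$ & $K_\alpha n^{-1/(2\alpha)}$
 & \eqref{eq:NC}, non-lattice\\
\bottomrule
\end{tabular}
\medskip
\caption{The first three rows hold for all $n$ and $M$. The last two rows are asymptotic,
for a fixed finite-dimensional channel at the rate $R_\alpha$ with $\alpha\in(1/2,1)$.}
\label{table:comparison}
\end{table}

Our starting point is Tyson's generalization \cite{Tys09} of the Holevo--Curlander bounds.
We write his upper bound as an integral of the log-determinant of an \emph{overlap
operator}, a regularized block Gram matrix with its diagonal removed. Block Gram matrices
are also the tool of \cite{LL26}. Two new estimates then do most of the work. First,
Tyson's upper bound is nearly exact if the overlap operator is nearly positive and the
states have a limited spectral range (Theorem~\ref{theo:reverse}). Second, for a random
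code the overlap operator is nearly positive and has nearly the spectrum of $\mu_s$, with
an explicit one-shot remainder (Theorem~\ref{theo:oneshot}). Condition \eqref{eq:NC} makes
this remainder exponentially small, because $\Tr[(ab)^2]<\Tr[a^2b^2]$ for noncommuting
self-adjoint $a$ and $b$.

\medskip
The rest of the paper proceeds as follows. Section~\ref{sec:QHT} treats the discrimination
of a fixed family of states. Section~\ref{sec:CQ} applies the results to random codes and
proves \eqref{eq:intro-formula}. Section~\ref{sec:prefactor} proves
\eqref{eq:intro-constant}, and Section~\ref{sec:conclusions} lists the cases left open.
Appendix~\ref{app:J} records properties of an integral functional, and
Appendix~\ref{app:CLT} proves the central limit theorem that produces $K_\alpha$.

\subsection{Notation}\label{sec:notation}

Logarithms are natural. Hilbert spaces are finite-dimensional, except for the oscillators
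in Appendix~\ref{app:CLT}. Powers, inverses and logarithms of positive semidefinite
operators are taken on their supports, and scalars stand for multiples of the identity
$\I$. We write $\|\cdot\|_q$ for the Schatten norms. For self-adjoint $X$, the symbols
$\{X>t\}$, $\{X=t\}$, and so on denote spectral projections, and
$X_-\coloneqq-X\{X<0\}$. For a projection $\Pi$, let $\Pi^\perp\coloneqq\I-\Pi$. We use the
functions
\begin{align*}
\psi(x)\coloneqq x-\log(1+x),\qquad
\psi_0(x)\coloneqq\psi\big(\max\{x,-1/2\}\big),\qquad
F_s(x)\coloneqq\frac{x^2}{x^2+s^2}\quad(s>0).
\end{align*}
Note that $F_s(x)\le(x/s)^\beta$ for $x\ge0$ and $0<\beta\le2$. The letters $C$ and $c$
denote positive constants that depend only on the channel, $P$ and $\alpha$. They may change
from line to line.

\section{Quantum State Discrimination and the Overlap Operator}\label{sec:QHT}

Let $A_1,\dots,A_M$ be positive semidefinite operators, not necessarily normalized, and put
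$A\coloneqq\bigoplus_mA_m$. The minimum total error is
\begin{align*}
\Err(A)\coloneqq\min_{\text{POVM }\{\Lambda_m\}}\ \sum_m\Tr[A_m(\I-\Lambda_m)].
\end{align*}
It is nondecreasing in each $A_m$. With $\Sigma\coloneqq\sum_mA_m^2$, the
\emph{quadratically weighted measurement} \cite{Hol78,JRF02,Tys09} has the elements
$\Sigma^{-1/2}A_m^2\Sigma^{-1/2}$, completed arbitrarily on $\ker\Sigma$. We denote its
total error by $\Err_{\mathrm q}(A)$, and we define
\begin{align*}
\Delta(A)\coloneqq\sum_m\Tr[A_m]-\Tr\big[\sqrt\Sigma\big].
\end{align*}
Tyson \cite{Tys09} showed that $\Err(A)$ lies between $\Delta(A)$ and $2\Delta(A)$. We need
only the upper bound, and we include its short proof.

\begin{prop}[Holevo--Curlander--Tyson bound \cite{Tys09}]\label{prop:Tyson}
We have $\Err(A)\le\Err_{\mathrm q}(A)\le2\Delta(A)$.
\end{prop}
\begin{proof}
Expanding $\|A_m\Sigma^{-1/2}A_m^{1/2}-A_m^{1/2}\|_2^2\ge0$ gives
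\[
\Tr\big[A_m\Sigma^{-1/2}A_m^2\Sigma^{-1/2}\big]\ge2\Tr\big[A_m^2\Sigma^{-1/2}\big]-\Tr[A_m].
\]
The claim follows by summing over $m$.
\end{proof}

Let $W\coloneqq[A_1\ \cdots\ A_M]$ be the block row, and let $G\coloneqq W^\dagger W$. Then
$G$ has the blocks $A_iA_j$, and $\Tr[\sqrt G]=\Tr[\sqrt\Sigma]$. For $s>0$, we define the
\emph{overlap operator} by
\begin{align}\label{eq:O}
O_s\coloneqq(A^2+s^2)^{-1/2}(G-A^2)(A^2+s^2)^{-1/2}.
\end{align}
Its diagonal blocks vanish, its other blocks are $F_s(A_i)^{1/2}F_s(A_j)^{1/2}$, and
$O_s>-\I$. We measure its failure to be positive by
\begin{align*}
N(A)\coloneqq\int_0^\infty\big\|(O_s)_-\big\|_2^2\dd s.
\end{align*}
Although $\Tr[O_s]=0$, the negative part can be negligible in the Hilbert--Schmidt norm.
This happens when a few large positive eigenvalues are balanced by many tiny negative ones.

\begin{prop}[Overlap determinant]\label{prop:det}
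We have
\begin{align}\label{eq:det}
\pi\Delta(A)=-\int_0^\infty\log\det(\I+O_s)\dd s=\int_0^\infty\Tr[\psi(O_s)]\dd s.
\end{align}
Moreover,
\begin{align}\label{eq:det0}
0\le\pi\Delta(A)-\int_0^\infty\Tr[\psi_0(O_s)]\dd s\le8N(A).
\end{align}
\end{prop}
\begin{proof}
By \eqref{eq:O}, $\det(\I+O_s)=\det(\I+G/s^2)/\det(\I+A^2/s^2)$. Hence \eqref{eq:det}
follows from $\int_0^\infty\log(1+x/s^2)\dd s=\pi\sqrt x$ and $\Tr[O_s]=0$.

For $0<t\le1/2$, let $\nu_s(t)$ be the number of eigenvalues of $\I+O_s$ that are at most
$t$. For $-1<x<-1/2$ we have $0\le\psi(x)-\psi(-1/2)\le-\log(2(1+x))$. Therefore
\begin{align}\label{eq:count}
0\le\Tr[\psi(O_s)]-\Tr[\psi_0(O_s)]\le\int_0^{1/2}\nu_s(t)\,\frac{\mathrm dt}{t}.
\end{align}
On some subspace of dimension $\nu_s(t)$, we have $G+s^2\le t(A^2+s^2)$ as quadratic forms.
Put $s'\coloneqq s/\sqrt{2t}\ge s$. On the same subspace,
\[
G+s'^2\le\frac{G+s^2}{2t}\le\frac{A^2+s'^2}{2}.
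\]
The min-max principle gives $\nu_s(t)\le\nu_{s'}(1/2)\le4\|(O_{s'})_-\|_2^2$. Thus
$\int_0^\infty\nu_s(t)\dd s\le4\sqrt{2t}\,N(A)$, and integrating \eqref{eq:count} over $s$
proves \eqref{eq:det0}.
\end{proof}

Holevo \cite{Hol78} proved that the quadratically weighted measurement is asymptotically
optimal for a fixed number of nearly orthogonal pure states. The next theorem gives a
criterion that allows mixed states and does not depend on $M$ or on the dimension.

\begin{theo}[Reverse Holevo--Curlander bound]\label{theo:reverse}
Suppose that all nonzero eigenvalues of $A_1,\dots,A_M$ lie in $[a,\kappa a]$, where $a>0$
and $\kappa\ge1$. Then
\begin{align*}
\Err(A)\ge2\Delta(A)-24\kappa^5N(A).
\end{align*}
\end{theo}
\begin{proof}
The three quantities are homogeneous of degree one in $A$, so we may take $a=1$. We regard
all block operators as acting on $\bigoplus_m\supp(A_m)$, where $\I\le A\le\kappa$. Let
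$\diag$ denote the block-diagonal part.

\medskip\noindent\textbf{Step 1: A dual certificate.}
Define
\[
H\coloneqq\sqrt G,\qquad\Xi\coloneqq A-\diag H,\qquad X\coloneqq H+\Xi.
\]
Since $(H_{mm})^2\le G_{mm}=A_m^2$, we have $0\le\Xi\le A$. Also $\Tr[\Xi]=\Delta(A)$ and
$\diag X=A$.

Let $\iota_m$ be the inclusion of the $m$th block. Because $\iota_m^\dagger X\iota_m=A_m$,
the operator $X^{1/2}\iota_mA_m^{-1}\iota_m^\dagger X^{1/2}$ is a projection, so it is at
most $\I$. We conjugate this inequality by $WX^{-1/2}$. Since
$\ker X\subseteq\ker H=\ker W$ and $W\iota_m=A_m$, we obtain
\[
A_m\le Y\coloneqq WX^{-1}W^\dagger\qquad\text{for every }m.
\]
Every POVM therefore satisfies $\sum_m\Tr[A_m\Lambda_m]\le\Tr[Y]$. Furthermore,
\[
\Tr[Y]=\Tr\big[(X-\Xi)X^{-1}(X-\Xi)\big]=\Tr[A]-2\Delta(A)+\Tr[\Xi X^{-1}\Xi].
\]
Hence
\begin{align}\label{eq:dual}
\Err(A)\ge2\Delta(A)-\Tr[\Xi X^{-1}\Xi].
\end{align}

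\medskip\noindent\textbf{Step 2: Bounding the correction.}
Choose $s\in(0,1)$ with $\|(O_s)_-\|_2^2\le N(A)$, and set
\[
Q\coloneqq(A^2+s^2)^{1/2}(O_s)_-(A^2+s^2)^{1/2}.
\]
Then $\|Q\|_2^2\le4\kappa^4N(A)$, and $G+Q\ge A^2$ by \eqref{eq:O}. So
$H_1\coloneqq\sqrt{G+Q}$ satisfies $H_1\ge A\ge\I$. The difference $Q'\coloneqq H_1-H$
solves $H_1Q'+Q'H=Q$. The map $Q'\mapsto H_1Q'+Q'H$ is at least the identity on the
Hilbert--Schmidt space, so $\|Q'\|_2\le\|Q\|_2$.

This has two consequences. From $0\le\Xi\le\diag Q'$ we get $\|\Xi\|_2\le\|Q\|_2$. From
$X\ge H\ge\I-Q'$ we get that $\{X<1/2\}$ has rank at most $4\|Q\|_2^2$. The operator
$\Xi X^{-1}\{X<1/2\}\Xi$ has at most this rank. It is also bounded by
$\Xi X^{-1}\Xi\le\Xi\le\kappa$, where we used $0\le\Xi\le X$. Splitting the spectrum of $X$
at $1/2$, we find
\[
\Tr[\Xi X^{-1}\Xi]\le2\|\Xi\|_2^2+4\kappa\|Q\|_2^2\le24\kappa^5N(A).
\]
Together with \eqref{eq:dual}, this proves the theorem.
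\end{proof}

\section{Classical-Quantum Channel Coding}\label{sec:CQ}

We begin with a one-shot estimate for random families of operators.
Section~\ref{sec:large} applies it to memoryless channels, and
Section~\ref{sec:examples} discusses special cases.

\begin{theo}[One-shot estimate]\label{theo:oneshot}
Let $A_1,\dots,A_M\ge0$ be pairwise independent, identically distributed random operators
with finitely many values. Let $(\Pi_s)_{s>0}$ be any measurable family of deterministic
projections. Define $\mu_s\coloneqq M\,\E[F_s(A_1)]$ and
\begin{align}\label{eq:Phi}
\Phi\coloneqq\frac2\pi\int_0^\infty\Tr[\psi(\mu_s)]\dd s,\qquad
\Psi\coloneqq\int_0^\infty\Big(\big\|\Pi_s^\perp\mu_s\Pi_s^\perp\big\|_2^2
+M\,\E\big\|\Pi_sF_s(A_1)\Pi_s\big\|_2^2\Big)\dd s.
\end{align}
Then
\begin{align}\label{eq:oneshot}
\E[N(A)]\le\Psi,\qquad\E\Big[\big(\sqrt{2\Delta(A)}-\sqrt\Phi\big)^2\Big]\le25\Psi.
\end{align}
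In particular, $\E[\Err(A)]\le(\sqrt\Phi+5\sqrt\Psi)^2$.
\end{theo}
\begin{proof}
Fix $s$ and drop it from the notation. Put $F_m\coloneqq F_s(A_m)$ and
$\Gamma\coloneqq[F_1^{1/2}\ \cdots\ F_M^{1/2}]$. We pass from $O$ to $\mu$ along the chain
\begin{align}\label{eq:chain}
O\ \longrightarrow\ \Gamma^\dagger\Pi\Gamma\ \sim\ \Pi\sum_mF_m\Pi\ \longrightarrow\
\Pi\mu\Pi\ \sim\ \mu^{1/2}\Pi\mu^{1/2}\ \longrightarrow\ \mu,
\end{align}
where $\sim$ means that the nonzero eigenvalues agree, with multiplicities.

The operator $O-\Gamma^\dagger\Pi\Gamma$ has the diagonal blocks
$-F_m^{1/2}\Pi F_m^{1/2}$ and the off-diagonal blocks $F_i^{1/2}\Pi^\perp F_j^{1/2}$. Using
pairwise independence in the first two lines, we have
\begin{align*}
\E\big\|O-\Gamma^\dagger\Pi\Gamma\big\|_2^2
&\le\|\Pi^\perp\mu\Pi^\perp\|_2^2+M\,\E\|\Pi F_1\Pi\|_2^2,\\
\E\Big\|\Pi\sum_mF_m\Pi-\Pi\mu\Pi\Big\|_2^2&\le M\,\E\|\Pi F_1\Pi\|_2^2,\\
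\big\|\mu^{1/2}\Pi\mu^{1/2}-\mu\big\|_2^2&=\|\Pi^\perp\mu\Pi^\perp\|_2^2.
\end{align*}
Let $d_1,d_2,d_3$ be the $L^2(\mathrm ds)$ norms of these three Hilbert--Schmidt distances,
before taking expectations. Then $\E[d_1^2]\le\Psi$ and $\E[d_2^2+d_3^2]\le\Psi$. Since
$\|O_-\|_2$ is the distance from $O$ to the positive cone and
$\Gamma^\dagger\Pi\Gamma\ge0$, we have $N(A)\le d_1^2$. This proves the first claim.

Next, let $f\coloneqq\sqrt{\psi_0}$. We have $\psi(x)\ge x^2/2$ on $[-1/2,0]$ and
$\psi(x)\ge x^2/(2(1+x))$ on $[0,\infty)$. As $\psi'(x)=x/(1+x)$, the function $f$ is
$\sqrt2$-Lipschitz. Consequently $\|f(X)-f(Y)\|_2\le\sqrt2\|X-Y\|_2$ for self-adjoint $X$
and $Y$, as one sees by taking matrix elements between eigenvectors of $X$ and of $Y$.
Since $f(0)=0$, the norm $\|f(X)\|_2$ is unchanged by $\sim$. Following \eqref{eq:chain}
and using \eqref{eq:det0}, we obtain
\[
\Big|\sqrt{\pi\Delta(A)}-\sqrt{\pi\Phi/2}\Big|\le\sqrt8\,d_1+\sqrt2\,(d_1+d_2+d_3).
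\]
The root mean square of the right-hand side is at most $(3\sqrt2+2)\sqrt\Psi$. The second
claim follows because $\sqrt{2/\pi}\,(3\sqrt2+2)<5$. The last statement follows from
Proposition~\ref{prop:Tyson}.
\end{proof}

\subsection{Large Deviation Regime}\label{sec:large}

We now fix a channel $x\mapsto\rho_x$ on a finite alphabet $\X$ and a distribution $P$.
After removing unused letters and dimensions, we may assume that $P$ has full support and
that $\sum_x\rho_x>0$.

\begin{defn}[Random coding]\label{defn:code}
Let $\Ss\subseteq\X^n$ be a nonempty set of admissible codewords.
\begin{enumerate}[1.]
\item The codebook $\Cc=(X^n(1),\dots,X^n(M))$ consists of pairwise independent codewords,
each with the law $P^{\otimes n}(\,\cdot\mid\Ss)$.
\item The messages are equally likely. Message $m$ produces the product state
$A_m\coloneqq\rho_{X^n(m)}$.
\item The error probability is $\varepsilon(\Cc)\coloneqq\Err(A)/M$ under optimal decoding,
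and $\varepsilon_{\mathrm q}(\Cc)\coloneqq\Err_{\mathrm q}(A)/M$ under the quadratically
weighted measurement.
\end{enumerate}
We write $\varepsilon_n\coloneqq\E[\varepsilon(\Cc)]$, and
$\hat\varepsilon_n\coloneqq\Phi/M$ with $\Phi$ from \eqref{eq:Phi}. The case $\Ss=\X^n$ is
the ensemble in \eqref{eq:BH}.
\end{defn}

Fix $\alpha\in(1/2,1)$, and put
\begin{align*}
p\coloneqq\frac1\alpha\in(1,2),\quad\sigma\coloneqq\sigma_\alpha,\quad
Z\coloneqq\Tr[\sigma^p],\quad\omega\coloneqq\frac{\sigma^p}{Z},\quad
\tilde P(x)\coloneqq\frac{P(x)\Tr[\rho_x^\alpha\sigma^{p-1}]}{Z}.
\end{align*}
We abbreviate $\bs\coloneqq\sigma^{\otimes n}$ and $\bw\coloneqq\omega^{\otimes n}$, and we
fix an eigendecomposition $\omega=\sum_a\omega_a|a\rangle\langle a|$. As $\lambda$ runs
over the nonzero eigenvalues of the outputs, the operators
\begin{align}\label{eq:E}
E_\lambda\coloneqq\lambda^\alpha\sum_xP(x)\,\sigma^{-1/2}\{\rho_x=\lambda\}\sigma^{-1/2}
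\end{align}
form a POVM. Let $L\coloneqq\sum_\lambda(\log\lambda)E_\lambda$ and
$\ell\coloneqq\Tr[\omega L]$. Differentiation gives
\begin{align}\label{eq:rate}
\ell=\frac{\mathrm d}{\mathrm d\beta}\log\|\sigma_\beta\|_p\Big|_{\beta=\alpha},\qquad
R_\alpha\coloneqq-\frac{\mathrm d}{\mathrm dq}\log\Tr\big[\sigma_{1/q}^{\,q}\big]\Big|_{q=p}
=\alpha\ell-\Tr[\omega\log\sigma].
\end{align}
The rate $R_\alpha$ is continuous on $[1/2,1]$. The value $R_{1/2}$ is the critical rate of
$P$, and $R_1$ is the mutual information. So every rate strictly between them equals
$R_\alpha$ for some $\alpha\in(1/2,1)$. Finally, set
\[
\bar M\coloneqq\frac{M}{P^{\otimes n}(\Ss)},\qquad\G\coloneqq\bar M^pZ^n.
\]
For $\Ss=\X^n$, the bound \eqref{eq:BH} reads $\varepsilon_n\le c_\alpha\G/M$.

\begin{theo}[Exponentially accurate formula]\label{theo:formula}
Let $\alpha\in(1/2,1)$, and assume \eqref{eq:NC}.
\begin{enumerate}[(a)]
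\item There are $C,c>0$ such that, for all $n$, $M$ and $\Ss$, every ensemble in
Definition~\ref{defn:code} satisfies
\begin{align*}
\E\big|\varepsilon(\Cc)-\hat\varepsilon_n\big|
+\E\big|\varepsilon_{\mathrm q}(\Cc)-\hat\varepsilon_n\big|\le C\e^{-cn}\,\frac{\G}{M}.
\end{align*}
\item Consider a sequence of such ensembles with $\tilde P^{\otimes n}(\Ss)=\e^{-o(n)}$ and
$\frac1n\log\bar M\to R_\alpha$. Then $\hat\varepsilon_n=\e^{o(n)}\G/M$. Hence, for some
$c>0$ and all large $n$,
\begin{align*}
\E\left|\frac{\varepsilon(\Cc)}{\hat\varepsilon_n}-1\right|
+\E\left|\frac{\varepsilon_{\mathrm q}(\Cc)}{\hat\varepsilon_n}-1\right|\le\e^{-cn}.
\end{align*}
\end{enumerate}
\end{theo}

\begin{remark}[Individual codebooks]
For $\Ss=\X^n$, part (b) gives \eqref{eq:intro-formula}. By Markov's inequality, with
probability at least $1-\e^{-cn/2}$, both ratios in (b) lie within $\e^{-cn/2}$ of one.
\end{remark}

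\begin{proof}
\textbf{Step 1: The remainder is exponentially small.}
Define $Z_*\coloneqq\sum_xP(x)\Tr\big[(\rho_x^{\alpha/2}\sigma^{(p-1)/2})^2\big]>0$. By
\eqref{eq:NC},
\[
Z-Z_*=\frac12\sum_xP(x)\,\big\|[\rho_x^{\alpha/2},\sigma^{(p-1)/2}]\big\|_2^2>0.
\]
We choose
\[
\eta\coloneqq(Z_*/Z)^n,\qquad T_s\coloneqq\bar Ms^{-\alpha}\bs,\qquad
\Pi_s\coloneqq\{T_s>\eta\}.
\]
The bound $F_s(x)\le(x/s)^\alpha$ gives $\mu_s\le T_s$. For any function $g\ge0$, a change
of variables in each eigenvalue gives
\begin{align}\label{eq:scale}
\int_0^\infty\Tr[g(T_s)]\dd s=p\,\G\int_0^\infty g(t)\,t^{-p-1}\dd t.
\end{align}
It follows that $\Phi\le C\G$, and that
\begin{align}\label{eq:Psi1}
\int_0^\infty\|\Pi_s^\perp\mu_s\Pi_s^\perp\|_2^2\dd s
\le\int_0^\infty\Tr\big[T_s^2\{T_s\le\eta\}\big]\dd s=\frac{p}{2-p}\,\eta^{2-p}\G.
\end{align}

For the second term of $\Psi$, put $\theta_s\coloneqq M\,\E\Tr[(F_s(A_1)\Pi_s)^2]$. Let
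$s_1$ be the value of $s$ at which the smallest eigenvalue of $T_s$ is $1/\eta$. Let $s_2$
be the value at which its largest eigenvalue is $\eta$. Then $0<\log(s_2/s_1)\le Cn$,
uniformly in $\bar M$. We treat three ranges of $s$.
\begin{itemize}
\item For $s\ge s_2$, we have $\Pi_s=0$ and so $\theta_s=0$.
\item For $s\le s_1$, we have $\theta_s\le\Tr[\mu_s]\le\Tr[T_s\{T_s\ge1/\eta\}]$. By
\eqref{eq:scale}, this range contributes at most $\frac{p}{p-1}\eta^{p-1}\G$.
\item For $s_1<s<s_2$, we use that $\Tr[(ab)^2]=\|b^{1/2}ab^{1/2}\|_2^2$ is nondecreasing
in each of $a,b\ge0$. Since $F_s(A_1)\le(A_1/s)^{\alpha/2}$ and
$\Pi_s\le(T_s/\eta)^{(p-1)/2}$,
\[
\theta_s\le\bar Ms^{-\alpha}\big(\bar Ms^{-\alpha}/\eta\big)^{p-1}Z_*^n=\eta^{2-p}\G/s.
\]
This range contributes at most $Cn\eta^{2-p}\G$.
\end{itemize}
Thus $\Psi\le C\e^{-c_1n}\G$ for some $c_1>0$. By \eqref{eq:oneshot},
\begin{align}\label{eq:Delta-Phi}
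\E\big|2\Delta(A)-\Phi\big|\le10\sqrt{\Phi\Psi}+25\Psi\le C\e^{-c_1n/2}\G.
\end{align}

\medskip\noindent\textbf{Step 2: Restricting to a spectral window.}
Let $\delta\coloneqq c_1/20$, and define
\[
A_m'\coloneqq A_m\big\{\e^{n(\ell-\delta)}\le A_m\le\e^{n(\ell+\delta)}\big\}.
\]
These operators are again pairwise independent and identically distributed. Let $\mu_s'$,
$\Phi'$ and $\Psi'$ be the corresponding quantities, with the same projections $\Pi_s$.
Since $F_s(A_m')\le F_s(A_m)$, we have $\Phi'\le\Phi$ and $\Psi'\le\Psi$. So
\eqref{eq:Delta-Phi} also holds for $A'$ and $\Phi'$.

For $0<\gamma<\alpha$, every eigenvalue $\lambda>0$ outside the window satisfies
$1\le\e^{-n\gamma\delta}\sum_\pm(\lambda\e^{-n\ell})^{\pm\gamma}$. Therefore
\[
0\le\mu_s-\mu_s'\le\bar Ms^{-\alpha}\tau,\qquad
\tau\coloneqq\e^{-n\gamma\delta}\sum_\pm\e^{\mp n\gamma\ell}\,
\sigma_{\alpha\pm\gamma}^{\otimes n}.
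\]
By \eqref{eq:rate},
$\|\sigma_{\alpha\pm\gamma}\|_p=Z^{1/p}\e^{\pm\gamma\ell+O(\gamma^2)}$. A small fixed
$\gamma$ thus gives $\|\tau\|_p\le2Z^{n/p}\e^{-n\gamma\delta/2}$. We apply
Lemma~\ref{lemm:J}(i) and (ii) below, with $s=\e^u$, and obtain
\[
\sqrt\Phi-\sqrt{\Phi'}\le C\big(\bar M\|\tau\|_p\big)^{p/2}\le C\e^{-cn}\sqrt\G.
\]
Hence $\Phi-\Phi'\le C\e^{-cn}\G$.

\medskip\noindent\textbf{Step 3: Proof of (a).}
Theorem~\ref{theo:reverse} applies to $A'$ with $\kappa=\e^{2n\delta}$. Together with the
monotonicity of $\Err$ and Proposition~\ref{prop:Tyson}, it gives
\[
2\Delta(A')-24\e^{c_1n/2}N(A')\le\Err(A')\le\Err(A)\le\Err_{\mathrm q}(A)\le2\Delta(A).
\]
By \eqref{eq:oneshot}, $\E[N(A')]\le\Psi\le C\e^{-c_1n}\G$. By Steps 1 and 2, both ends of
this chain therefore differ from $\Phi$ by at most $C\e^{-cn}\G$ in expected absolute
value. Dividing by $M$ proves (a).

\medskip\noindent\textbf{Step 4: Proof of (b).}
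Since $\Phi\le C\G$, it remains to show that $\Phi\ge\e^{-o(n)}\G$. Consider the
probability distribution
\[
\mathsf Q(x,\lambda,a)\coloneqq
P(x)\lambda^\alpha\,\langle a|\{\rho_x=\lambda\}|a\rangle\,
\frac{\omega_a}{\langle a|\sigma|a\rangle}.
\]
Under $\mathsf Q$, the letter $x$ has the law $\tilde P$, the index $a$ has the law
$(\omega_a)_a$, and $\log\lambda$ has mean $\ell$. Fix $t>0$. Under
$\mathsf Q^{\otimes n}$, let $\mathcal E$ be the event that
\[
x^n\in\Ss,\qquad\Big|\sum_i\log\lambda_i-n\ell\Big|\le nt,\qquad
\big|\log\langle a^n|\bs|a^n\rangle-n\Tr[\omega\log\sigma]\big|\le nt.
\]
The first condition has probability $\e^{-o(n)}$. By Hoeffding's inequality, the other two
fail with exponentially small probability. So
$\mathsf Q^{\otimes n}(\mathcal E)\ge2\e^{-nt}$ for large $n$. Consequently, the set
$\mathcal A$ of those $a^n$ with $\mathsf Q^{\otimes n}(\mathcal E\mid a^n)\ge\e^{-nt}$ has
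probability at least $\e^{-nt}$.

Let $a^n\in\mathcal A$ and $\e^{n\ell}\le s\le2\e^{n\ell}$. By \eqref{eq:rate} and the
assumption on $\bar M$, we have
\[
\bar M\langle a^n|\bs|a^n\rangle=\e^{n\alpha\ell+O(nt)},\qquad\text{and hence}\qquad
\e^{n\ell}=\e^{O(nt)}\,\G\,\langle a^n|\bw|a^n\rangle.
\]
On $\mathcal E$, the eigenvalue $\lambda=\prod_i\lambda_i$ satisfies
$F_s(\lambda)\ge\e^{-O(nt)}(\lambda/s)^\alpha$. Keeping only these terms of $\mu_s$ gives
\[
\langle a^n|\mu_s|a^n\rangle\ge\e^{-O(nt)}\,\bar Ms^{-\alpha}\langle a^n|\bs|a^n\rangle\,
\mathsf Q^{\otimes n}(\mathcal E\mid a^n)\ge\e^{-O(nt)}.
\]
By convexity, $\Tr[\psi(\mu_s)]\ge\sum_{a^n}\psi(\langle a^n|\mu_s|a^n\rangle)$.
Integrating over the chosen range of $s$, we get
\[
\Phi\ge\e^{-O(nt)}\sum_{a^n\in\mathcal A}\e^{n\ell}
\ge\e^{-O(nt)}\,\G\sum_{a^n\in\mathcal A}\langle a^n|\bw|a^n\rangle\ge\e^{-O(nt)}\G.
\]
For large $n$, the implied constants do not depend on $t$. Since $t>0$ is arbitrary, (b)
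follows.
\end{proof}

\subsection{Special Channels and Ensembles}\label{sec:examples}

\begin{remark}[Pure states]
For pure outputs, $\sigma_\alpha$ equals $\bar\rho\coloneqq\sum_xP(x)\rho_x$ for every
$\alpha$. With $\Ss=\X^n$ we have $\mu_s=M\bar\rho^{\otimes n}/(1+s^2)$, and the integral
is elementary:
\begin{align}\label{eq:pure}
\hat\varepsilon_n=\frac1M\Tr\Big[\Big(\sqrt{\I+M\bar\rho^{\otimes n}}-\I\Big)^2\Big].
\end{align}
\end{remark}

\begin{remark}[On the hypothesis]
If some output does not commute with $\bar\rho$, then \eqref{eq:NC} holds for all but
finitely many $\alpha\in[1/2,1]$, by analyticity in $\alpha$. The hypothesis cannot be
dropped. Take the noiseless classical channel on $d\ge2$ letters, with $M=d^n$ independent
uniform codewords. Then $\G=M$ and $\varepsilon_n=(1-1/M)^M\to1/\e$, whereas
\eqref{eq:pure} equals $(\sqrt2-1)^2$.
\end{remark}

\begin{remark}[Structured codebooks]
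The quantity $\hat\varepsilon_n$ depends only on $M$ and on the law of one codeword. For
example, let $P$ be uniform on a finite field. Under the hypotheses of
Theorem~\ref{theo:formula}(b), random affine codes and fully independent codes have the
same expected error, up to a factor $1+O(\e^{-cn})$.
\end{remark}

\begin{remark}[Constant-composition codes]
Let $q$ be a distribution of full support, and let $\breve\sigma$ be its order-$\alpha$
Petz--Augustin mean. This state satisfies
$\breve\sigma^\alpha=\sum_xq(x)\rho_x^\alpha/\Tr[\rho_x^\alpha\breve\sigma^{1-\alpha}]$;
see \cite[Section~4]{CL25}. Choose
$P(x)\propto q(x)/\Tr[\rho_x^\alpha\breve\sigma^{1-\alpha}]$. Then $\omega=\breve\sigma$
and $\tilde P=q$. If some output does not commute with $\breve\sigma$, then
Theorem~\ref{theo:formula}(b) applies to type classes $\Ss$ whose types tend to $q$, at the
rate $R_\alpha-D(q\|P)$. Here $D(\cdot\|\cdot)$ is the relative entropy.
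\end{remark}

\section{The Exact Prefactor}\label{sec:prefactor}

In this section we take $\Ss=\X^n$ and reduce $\hat\varepsilon_n$ to a single-letter
expression. As in the classical theory \cite{Hon17}, the evaluation depends on an
arithmetic condition.

\begin{defn}[Non-lattice condition]\label{defn:NL}
The channel is \emph{non-lattice} at $(P,\alpha)$ if the numbers $\log(\lambda/\lambda')$
with $E_\lambda E_{\lambda'}\ne0$ generate a dense subgroup of $\mathbb R$. Here
$E_\lambda$ is defined in \eqref{eq:E}.
\end{defn}

The constant is built from the number $v$ and the operator $B$ given by
\begin{align}\label{eq:vB}
v\coloneqq\Tr\Big[\omega\Big(\sum_\lambda(\log\lambda)^2E_\lambda-L^2\Big)\Big],\qquad
B\coloneqq L-p\log\sigma-pR_\alpha.
\end{align}
By \eqref{eq:rate}, $\Tr[\omega B]=0$. We will see that $v>0$ in the non-lattice case. Let
$j=(a,b)$ run over the pairs with $\omega_a>\omega_b$, and set
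\begin{gather*}
\beta_j\coloneqq\alpha\log\frac{\omega_a}{\omega_b},\qquad
r_j\coloneqq(\omega_a-\omega_b)\,|\langle a|B|b\rangle|^2,\qquad
w_j\coloneqq\sqrt{\frac{r_j\sinh\beta_j}{v}},\\
V\coloneqq\sum_{a,b\,:\,\omega_a=\omega_b}\omega_a|\langle a|B|b\rangle|^2,\qquad
D\coloneqq\sum_jr_j\coth\frac{\beta_j}2.
\end{gather*}
Let $\mathsf C$ be the diagonal matrix with the entries $\cosh\beta_j$. Write the
eigenvalues of $\mathsf C+ww^{\mathsf T}$ as $\cosh\gamma_j$ with $\gamma_j>0$. We define
\begin{align}\label{eq:Theta}
\Theta\coloneqq\Big(1+\frac{pV}{v+D}\Big)^{-1/2}
\prod_j\frac{\sinh(p\beta_j/2)}{\sinh(p\gamma_j/2)}.
\end{align}

\begin{theo}[Exact prefactor]\label{theo:constant}
Let $\alpha\in(1/2,1)$ and $p=1/\alpha$. Assume \eqref{eq:NC} and the non-lattice
condition. For pairwise independent codewords with the law $P^{\otimes n}$, and for
$\log M=nR_\alpha+o(\sqrt n)$,
\begin{align*}
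\varepsilon_n=\big(K_\alpha+o(1)\big)\,n^{-p/2}\,M^{p-1}Z^n,
\end{align*}
where
\begin{align}\label{eq:K}
K_\alpha\coloneqq\frac{2\,\Theta}{\sin(\pi(p-1))}
\left(\frac{1}{\sin(\pi\alpha/2)}\sqrt{\frac{\pi}{8v}}\right)^{p}.
\end{align}
The same formula holds for $\E[\varepsilon_{\mathrm q}(\Cc)]$.
\end{theo}

\begin{remark}[Genericity]\label{remark:generic}
Suppose that the outputs have full rank and no common nontrivial invariant subspace. By
Schur's lemma, \eqref{eq:NC} holds unless $\sigma$ is a multiple of $\I$.

Moreover, the graph that joins $\lambda$ and $\lambda'$ when $E_\lambda E_{\lambda'}\ne0$
is connected. Indeed, suppose that it splits into two parts with no edge between them. The
eigenvectors belonging to the two parts span subspaces that are orthogonal for the form
$\langle\cdot|\sigma^{-1}|\cdot\rangle$, so these subspaces intersect trivially. Since each
$\rho_x$ has full rank, both are spectral subspaces of every $\rho_x$, a contradiction.

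Hence such a channel is non-lattice unless the logarithms of all its output eigenvalues lie
in one arithmetic progression. In particular, fix $P$ and $\alpha$, with at least two
letters and output dimension at least two. Then both hypotheses of
Theorem~\ref{theo:constant} hold for Lebesgue-almost every channel.
\end{remark}

\begin{proof}
By Theorem~\ref{theo:formula}(b), it suffices to evaluate $\Phi$. In the notation of
Appendix~\ref{app:J},
\[
\Phi=\frac2\pi J(X),\qquad X(u)\coloneqq\e^{\alpha u}\mu_{\e^u}.
\]
The function $h(t)\coloneqq\e^{-\alpha t}/(1+\e^{-2t})$ is a Schwartz function. Let
$\hat h(y)\coloneqq\int h(t)\e^{-\ii yt}\dd t$, so that
$\hat h(0)=\pi/(2\sin(\pi\alpha/2))$. Put
$\varphi(y)\coloneqq\sum_\lambda\lambda^{\ii y}E_\lambda$, which is a contraction because
$\{E_\lambda\}$ is a POVM. Since
$\e^{\alpha u}F_{\e^u}(\lambda)=\lambda^\alpha h(\log\lambda-u)$, Fourier inversion gives
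\begin{align}\label{eq:Fourier}
X(u)=\frac M{2\pi}\int_{\mathbb R}\e^{-\ii yu}\,\hat h(y)\,
\bs^{1/2}\varphi(y)^{\otimes n}\bs^{1/2}\dd y.
\end{align}

\medskip\noindent\textbf{Step 1: Consequences of the non-lattice condition.}
Define $d(y)\ge0$ by
\[
d(y)^2\coloneqq\Tr\big[\I-\varphi(y)^\dagger\varphi(y)\big]
=\frac12\sum_{\lambda,\lambda'}\Tr[E_\lambda E_{\lambda'}]\,
\big|(\lambda/\lambda')^{\ii y}-1\big|^2.
\]
By the last expression, $d$ is continuous, even and subadditive. The non-lattice condition
gives $d(y)>0$ for $y\ne0$, and $d(y)\ge c|y|$ for $|y|\le1$. Since $\omega>0$,
\begin{align}\label{eq:gap}
\Tr\big[\omega\varphi(y)^\dagger\varphi(y)\big]\le1-c\,d(y)^2.
\end{align}
Let $y_0$ minimize $d$ on a closed interval $\mathcal I$ of length one. On this interval,
$2d(y)\ge d(y-y_0)\ge c|y-y_0|$. Hence, uniformly in $\mathcal I$,
\begin{align}\label{eq:interval}
\sqrt n\int_{\mathcal I}\e^{-cn\,d(y)^2}\dd y\le C.
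\end{align}
For each fixed $\mathcal I$ with $0\notin\mathcal I$, the left-hand side tends to zero.

Consider the unitary $S(y)\coloneqq\e^{\ii yB}\e^{\ii y(L-B)}$. The operator $L-B$ commutes
with $\omega$, so $\Tr[\omega[B,L-B]]=0$. Taylor expansion therefore gives
\begin{align}\label{eq:Taylor}
\Tr\big[\omega\varphi(y)^\dagger\varphi(y)\big]=1-vy^2+O(|y|^3),\qquad
\Tr\big[\omega S(y)^\dagger\varphi(y)\big]=1-\frac{vy^2}2+O(|y|^3).
\end{align}
Comparing with \eqref{eq:gap} shows that $v>0$.

\medskip\noindent\textbf{Step 2: An operator local limit theorem.}
For an operator $a$ on the $n$-fold output space, let
$\|a\|_{(p)}\coloneqq\|\bw^{\alpha/2}a\,\bw^{\alpha/2}\|_p$. The H\"older and
Cauchy--Schwarz inequalities give
\begin{align}\label{eq:norms}
\|a\|_{(p)}\le\big\|\bw^{1/4}a\,\bw^{1/4}\big\|_2
\le\|a\|_\infty^{1/2}\big(\Tr[\bw a^\dagger a]\big)^{1/4}.
\end{align}
Set $a_n(y)\coloneqq\hat h(y)\varphi(y)^{\otimes n}
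-\hat h(0)\e^{-nvy^2/2}S(y)^{\otimes n}$. We claim that
\begin{align}\label{eq:LLT}
\sqrt n\int_{\mathbb R}\|a_n(y)\|_{(p)}\dd y\longrightarrow0.
\end{align}
By \eqref{eq:gap} and \eqref{eq:norms},
\[
\|a_n(y)\|_{(p)}\le|\hat h(y)|\,\e^{-cn\,d(y)^2}+\hat h(0)\,\e^{-nvy^2/2}.
\]
The maxima of $|\hat h|$ on the intervals $[k,k+1]$, $k\in\mathbb Z$, are summable. So
\eqref{eq:interval} and dominated convergence show that the range $|y|\ge1$ contributes
$o(1)$ to \eqref{eq:LLT}. For $|y|\le1$, substitute $y=\xi/\sqrt n$. For fixed $\xi$,
\eqref{eq:Taylor} gives
\[
\Tr[\bw a_n^\dagger a_n]\longrightarrow
\hat h(0)^2\big(\e^{-v\xi^2}-2\e^{-v\xi^2}+\e^{-v\xi^2}\big)=0.
\]
By \eqref{eq:norms}, the integrand tends to zero, and it is bounded by $C\e^{-c\xi^2}$.
This proves \eqref{eq:LLT}.

Let $X_1(u)$ be obtained from \eqref{eq:Fourier} by replacing
$\hat h(y)\varphi(y)^{\otimes n}$ with $\hat h(0)\e^{-nvy^2/2}S(y)^{\otimes n}$. Put
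\[
M_0\coloneqq\frac{M\hat h(0)}{\sqrt{2\pi nv}},\qquad U\coloneqq p\log(M_0\bs),\qquad
B_n\coloneqq\frac1{\sqrt n}\sum_{i=1}^nB^{(i)},
\]
where $B^{(i)}$ is $B$ acting on the $i$th factor. We have
$\|\bs^{1/2}a\,\bs^{1/2}\|_p=Z^{n/p}\|a\|_{(p)}$. Thus Lemma~\ref{lemm:J}(iii) and
\eqref{eq:LLT} give
\begin{align}\label{eq:X-X1}
J(X-X_1)=o(M_0^pZ^n).
\end{align}
Let $\xi$ be a centered Gaussian variable with variance $1/v$, and let
$t_n\coloneqq p(\log M_0-nR_\alpha)=o(\sqrt n)$. Then the definition of $X_1$ reads
\[
X_1(u)=M_0\,\E_\xi\Big[\bs^{1/2}\,\e^{\ii\xi B_n}\,
\e^{\ii\xi(U-u-t_n)/\sqrt n}\,\bs^{1/2}\Big].
\]

\medskip\noindent\textbf{Step 3: Removing the dependence on $u$.}
We compare $X_1$ with the constant function
\[
X_2\coloneqq M_0\,\E_\xi\big[\bs^{1/2}\e^{\ii\xi B_n}\bs^{1/2}\big]
=M_0\,\bs^{1/2}\e^{-B_n^2/(2v)}\bs^{1/2}.
\]
With $T\coloneqq\e^{\alpha(U-u)}$, we have $\e^{-\alpha u}(X_1(u)-X_2)=\E_\xi[ab]$, where
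\[
a\coloneqq T^{1/2}\e^{\ii\xi B_n},\qquad
b\coloneqq\big(\e^{\ii\xi(U-u-t_n)/\sqrt n}-\I\big)T^{1/2}.
\]
Let $\theta>0$. The Bhatia--Kittaneh inequality \cite{BK90} states that each singular value
of $ab$ is at most the corresponding eigenvalue of
$(\theta a^\dagger a+\theta^{-1}bb^\dagger)/2$. By convexity,
\[
\Tr[\psi(|ab|)]\le\tfrac12\Tr[\psi(\theta T)]+\tfrac12\Tr[\psi(\theta^{-1}bb^\dagger)].
\]
Both operators on the right are functions of $U-u$. We integrate against $\e^u\dd u$ in
each eigenspace of $U$, and we use $\Tr[\e^U]=M_0^pZ^n$. With Jensen's inequality in $\xi$
and the constant $C_p$ of Lemma~\ref{lemm:J}, this gives
\[
\frac{J(X_1-X_2)}{M_0^pZ^n}\le\frac{C_p\theta^p}2+\frac12\,\E_\xi\int_{\mathbb R}\e^{-t}\,
\psi\Big(\theta^{-1}\e^{\alpha t}\big|\e^{\ii\xi(t-t_n)/\sqrt n}-1\big|^2\Big)\dd t.
\]
The last integrand tends to zero pointwise. It is bounded by
$\e^{-t}\psi(4\theta^{-1}\e^{\alpha t})$, which is integrable since $1/2<\alpha<1$. Letting
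$n\to\infty$ and then $\theta\to0$, we obtain
\begin{align}\label{eq:X1-X2}
J(X_1-X_2)=o(M_0^pZ^n).
\end{align}

\medskip\noindent\textbf{Step 4: The Gaussian limit.}
By Lemma~\ref{lemm:J}(i) and Theorem~\ref{theo:CLT} below,
\[
J(X_2)=C_pM_0^pZ^n\,\big\|\e^{-B_n^2/(2v)}\big\|_{(p)}^p=(C_p\Theta+o(1))\,M_0^pZ^n.
\]
Since $\sqrt J$ is subadditive, \eqref{eq:X-X1} and \eqref{eq:X1-X2} show that $J(X)$ has
the same asymptotics. Substituting the values of $C_p$, $M_0$ and $\hat h(0)$ into
$\hat\varepsilon_n=2J(X)/(\pi M)$ gives \eqref{eq:K}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For finite-dimensional channels satisfying \eqref{eq:NC}, and rates strictly between the
critical rate and the mutual information, we computed the random coding error up to an
exponentially small relative error. In the non-lattice case we also found the true
prefactor $K_\alpha n^{-1/(2\alpha)}$ of the Burnashev--Holevo bound. The power of $n$ is
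the one known for nonsingular classical channels \cite{AW14,Hon17}. The constant involves
the frequencies of a system of oscillators determined by $\sigma_\alpha$.

Several cases are not treated here. We assumed $\alpha>1/2$, and we did not cover
noncommuting channels whose outputs all commute with $\sigma_\alpha$. In the lattice case,
Theorem~\ref{theo:formula} applies, but we did not reduce its formula to a single-letter
constant. Our error terms depend on the channel, so \eqref{eq:BH} remains useful at short
blocklengths. Finally, our lower bounds concern random codes. For the best code,
Theorem~\ref{theo:constant} gives only an upper bound, and we do not claim that $K_\alpha$
is optimal among all codes.

\appendix

\section{Properties of the Integral Functional}\label{app:J}

Fix $\alpha\in(1/2,1)$ and $p=1/\alpha$. For a bounded continuous matrix-valued function
$X$ on $\mathbb R$, define
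\begin{align*}
J(X)\coloneqq\int_{\mathbb R}\e^u\,\Tr\big[\psi\big(\e^{-\alpha u}|X(u)|\big)\big]\dd u,
\qquad C_p\coloneqq\int_0^\infty\frac{t^{1-p}}{1+t}\dd t=\frac{\pi}{\sin(\pi(p-1))}.
\end{align*}

\begin{lemm}\label{lemm:J}
The functional $J$ has the following properties.
\begin{enumerate}[(i)]
\item If $X$ is constant, then $J(X)=C_p\|X\|_p^p$.
\item $J$ is convex, and $\sqrt{J(X+Y)}\le\sqrt{J(X)}+\sqrt{J(Y)}$. If
$0\le X(u)\le Y(u)$ for all $u$, then $J(X)\le J(Y)$.
\item If $X(u)=\int\e^{-\ii yu}X_y\dd y$, then
$J(X)\le C_p\big(\int\|X_y\|_p\dd y\big)^p$.
\end{enumerate}
\end{lemm}
\begin{proof}
(i) For $x>0$, substitution and integration by parts give
\[
\int_{\mathbb R}\e^u\psi(\e^{-\alpha u}x)\dd u=x^p\int_0^\infty t^{-p}\psi'(t)\dd t=C_px^p.
\]

(ii) The function $x\mapsto\psi(|x|)$ is convex on $\mathbb R$. Applying its trace to the
self-adjoint matrix
$\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$ shows that
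$X\mapsto\Tr[\psi(|X|)]$ is convex. Since $\psi(x)/x^2$ decreases on $(0,\infty)$, we have
$J(tX)\le t^2J(X)$ for $t\ge1$. For $0<\theta<1$ it follows that
\[
J(X+Y)\le\theta J\Big(\frac X\theta\Big)+(1-\theta)J\Big(\frac Y{1-\theta}\Big)
\le\frac{J(X)}\theta+\frac{J(Y)}{1-\theta}.
\]
Optimizing over $\theta$ gives subadditivity. Monotonicity holds because $\psi$ increases
on $[0,\infty)$.

(iii) Let $t\coloneqq\int\|X_y\|_p\dd y$, which we may assume to be positive and finite.
Then $X$ is the average of the functions $u\mapsto t\e^{-\ii yu}X_y/\|X_y\|_p$ with respect
to the density $\|X_y\|_p/t$. By (i), $J$ equals $C_pt^p$ on each of them. The claim
follows from Jensen's inequality.
\end{proof}

\section{A Central Limit Theorem for Weighted Schatten Norms}\label{app:CLT}

The quantum central limit theorem describes the fluctuations of a product state by a
Gaussian state of bosonic modes; see \cite{GVV89}. We need the corresponding convergence
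for a weighted norm of non-integer order, and we prove it directly.

\begin{theo}\label{theo:CLT}
Let $\omega>0$ be a finite-dimensional state, and let $B=B^\dagger$ satisfy
$\Tr[\omega B]=0$. Let $v>0$, $p\in(1,2)$ and $\alpha=1/p$. With
$\bw=\omega^{\otimes n}$ and $B_n=n^{-1/2}\sum_iB^{(i)}$,
\[
\lim_{n\to\infty}\Tr\Big[\big(\bw^{\alpha/2}\e^{-B_n^2/(2v)}\bw^{\alpha/2}\big)^p\Big]
=\Theta,
\]
where $\Theta$ is defined in \eqref{eq:Theta}.
\end{theo}
\begin{proof}
\textbf{Step 1: A series for the norm.}
Let $\Omega$ be a faithful density operator with $\Tr[\Omega^\alpha]<\infty$, and let
$0\le K\le\I$. Put $K'\coloneqq\I-K$, $T\coloneqq\e^{-\alpha u}\Omega^\alpha$ and
$b\coloneqq T(\I+T)^{-1}$. We have
\[
\det(\I+T^{1/2}KT^{1/2})=\det(\I+T)\det(\I-b^{1/2}K'b^{1/2}).
\]
Expanding the logarithm of the last factor gives
\[
\Tr\big[\psi(T^{1/2}KT^{1/2})\big]
=\Tr[\psi(T)]-\Tr[(T-b)K']+\sum_{k\ge2}\frac1k\Tr\big[(bK')^k\big].
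\]
We integrate against $\e^u\dd u$, using the scalar identity in the proof of
Lemma~\ref{lemm:J}(i) and $\int\e^u(T-b)\dd u=pC_p\Omega$. The result is
\begin{align}\label{eq:series}
\Tr\big[(\Omega^{\alpha/2}K\Omega^{\alpha/2})^p\big]
=1-p\Tr[\Omega K']+\frac1{C_p}\sum_{k\ge2}\frac{I_k}k,\qquad
I_k\coloneqq\int_{\mathbb R}\e^u\Tr\big[(bK')^k\big]\dd u.
\end{align}
Here $0\le I_k\le\bar I_k\coloneqq\int\e^u\Tr[b^k]\dd u$. The number $\bar I_k$ does not
depend on $\Omega$, because $\Tr[\Omega]=1$. Taking $K=0$ in \eqref{eq:series} shows that
$\sum_{k\ge2}\bar I_k/k=(p-1)C_p$. So the series converges uniformly in $\Omega$ and $K$.

For $k\ge2$ we have $1/k<\alpha$, so
$g_k(t)\coloneqq\e^{(\alpha-1/k)t}/(1+\e^{\alpha t})$ is a Schwartz function. By Fourier
inversion,
\[
b=\frac1{2\pi}\int_{\mathbb R}\hat g_k(y)\,(\e^{-u}\Omega)^{1/k+\ii y}\dd y.
\]
We insert this for each of the $k$ factors $b$ in $I_k$. The factor $\e^u$ cancels, and $u$
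remains only in the phase $\e^{-\ii u(y_1+\dots+y_k)}$. Since the integrand of $I_k$ is
integrable, a second Fourier inversion gives
\begin{align}\label{eq:Ik}
I_k=(2\pi)^{1-k}\int_{y_1+\dots+y_k=0}\ \prod_{i=1}^k\hat g_k(y_i)\;
\Tr\Big[\prod_{i=1}^k\Omega^{1/k+\ii y_i}K'\Big]\dd y_1\cdots\mathrm dy_{k-1}.
\end{align}
The trace in \eqref{eq:Ik} is continuous in the $y_i$. By H\"older's inequality, its
modulus is at most one.

\medskip\noindent\textbf{Step 2: Passing to oscillators.}
Let $\chi(z)\coloneqq\Tr[\omega^{1-z}B\omega^zB]$. Take real numbers $\xi_i$, and complex
numbers $z_i$ with positive real parts and $\sum_iz_i=1$. A trace of tensor powers is the
$n$th power of a single-copy trace. Expanding that trace to second order in $n^{-1/2}$, we
get
\begin{align}\label{eq:Wick}
\Tr\Big[\prod_{i=1}^k\bw^{z_i}\e^{\ii\xi_iB_n}\Big]\longrightarrow
\exp\Big(-\frac{\chi(0)}2\sum_i\xi_i^2-\sum_{i<l}\xi_i\xi_l\,\chi(z_{i+1}+\dots+z_l)\Big).
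\end{align}

Take one bosonic mode $\hat a_j$ for each pair $j$, and a centered Gaussian scalar $\zeta$
with variance $V$. Define
\[
\mathsf T\coloneqq\exp\Big(-\sum_j\beta_j\big(\hat a_j^\dagger\hat a_j+\tfrac12\big)\Big),
\qquad\Omega_\infty\coloneqq\frac{\mathsf T^p}{\Tr[\mathsf T^p]},\qquad
B_\infty\coloneqq\zeta+\sum_j\sqrt{r_j}\,(\hat a_j+\hat a_j^\dagger).
\]
In the state $\Omega_\infty$, the mode $j=(a,b)$ has the mean occupation
$\bar n_j=\omega_b/(\omega_a-\omega_b)$. Therefore
\[
\E_\zeta\Tr\big[\Omega_\infty^{1-z}B_\infty\Omega_\infty^zB_\infty\big]
=V+\sum_jr_j\big((\bar n_j+1)\e^{-p\beta_jz}+\bar n_j\e^{p\beta_jz}\big)=\chi(z).
\]
By Wick's formula for thermal states, the right-hand side of \eqref{eq:Wick} equals
$\E_\zeta\Tr[\prod_i\Omega_\infty^{z_i}\e^{\ii\xi_iB_\infty}]$.

The function $1-\e^{-x^2/(2v)}$ is the Fourier transform of a finite signed measure, and
the traces in \eqref{eq:Wick} have modulus at most one. So dominated convergence applies to
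\eqref{eq:Ik}, and to $\Tr[\Omega K']$, which is the case $k=1$ of \eqref{eq:Wick}. By the
uniform convergence of \eqref{eq:series}, the limit in the theorem exists and equals
\begin{align}\label{eq:limit}
\frac{\E_\zeta\Tr\big[(K_\infty^{1/2}\,\mathsf T\,K_\infty^{1/2})^p\big]}{\Tr[\mathsf T^p]},
\qquad K_\infty\coloneqq\e^{-B_\infty^2/(2v)}.
\end{align}

\medskip\noindent\textbf{Step 3: Evaluating the Gaussian trace.}
We use the position variables
$q_j\coloneqq(\hat a_j+\hat a_j^\dagger)/\sqrt{2\sinh\beta_j}$. If there are $\mathsf n$
modes, Mehler's formula says that $\mathsf T$ has the integral kernel
\[
(2\pi)^{-\mathsf n/2}\exp\Big(-\tfrac12\,q\cdot\mathsf Cq
-\tfrac12\,q'\cdot\mathsf Cq'+q\cdot q'\Big).
\]
Also $\Tr[\mathsf T^p]=\prod_j(2\sinh(p\beta_j/2))^{-1}$. The operator $K_\infty^{1/2}$ is
multiplication by $\exp(-\frac12(w\cdot q+\zeta')^2)$, where
$\zeta'\coloneqq\zeta/\sqrt{2v}$.

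So the kernel of $K_\infty^{1/2}\mathsf TK_\infty^{1/2}$ has the same form, with
$\mathsf C+ww^{\mathsf T}$ in place of $\mathsf C$ and with additional linear and constant
terms. A common translation of $q$ and $q'$ removes the linear terms. The constant left in
the exponent is
\[
\max_q\Big\{-q\cdot(\mathsf C-\I)q-(w\cdot q+\zeta')^2\Big\}
=-\frac{\zeta'^2}{1+w\cdot(\mathsf C-\I)^{-1}w}=-\frac{\zeta^2}{2(v+D)}.
\]
A common rotation then diagonalizes $\mathsf C+ww^{\mathsf T}$ and preserves $q\cdot q'$.
Both changes of variables are unitary conjugations. We are left with Mehler's kernel for
the frequencies $\gamma_j$, and hence
\[
\Tr\big[(K_\infty^{1/2}\,\mathsf T\,K_\infty^{1/2})^p\big]
=\exp\Big(-\frac{p\zeta^2}{2(v+D)}\Big)\prod_j\frac1{2\sinh(p\gamma_j/2)}.
\]
Averaging over $\zeta$ in \eqref{eq:limit} gives \eqref{eq:Theta}.
\end{proof}

\end{document}
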